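\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\title{\LARGE \bf
Incremental Input/Output-to-State Lyapunov Functions\\ That Guarantee Full-Order Observers
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Incremental input/output-to-state stability (i-IOSS) is necessary for the existence of a robustly stable full-order observer, and it is usually verified by a Lyapunov function.
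This work determines which Lyapunov functions guarantee such an observer for every discrete-time system that satisfies their exponential decrease condition.
We consider continuous symmetric functions without local minima off the diagonal, on a connected manifold without boundary.
Up to rescaling, the guarantee holds if and only if the function is a Euclidean, hyperbolic, or spherical distance or a hyperconvex metric.
Every other such function certifies i-IOSS for some system that has no robustly stable full-order observer, not even a discontinuous one.
Among functions of the state difference in $\R^n$, only quadratic forms and maximum norms remain.
The proof rests on a converse of Kirszbraun's extension theorem that requires no smoothness.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Incremental input/output-to-state stability (i-IOSS) is the standard detectability assumption in nonlinear state estimation.
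Sontag and Wang~\cite{SW} showed that it is necessary for the existence of a robustly stable full-order observer.
Kn\"ufer and M\"uller~\cite{KM20} extended this result to time-discounted estimates and non-additive disturbances and gave a Lyapunov condition for i-IOSS.
A converse Lyapunov theorem is proved in~\cite{ART}.
In the opposite direction, i-IOSS suffices for robust stability of full information estimation~\cite{KM23}, and quadratically bounded Lyapunov functions with quadratic gains yield stable moving horizon estimation (MHE) for long enough horizons~\cite{Schiller}.
These estimators store past data, whereas a full-order observer stores only its estimate.
Lyapunov-based designs of full-order observers have been studied in continuous time, for functions of the state difference in~\cite{Praly} and for Riemannian distances in~\cite{SP}.
The sufficient conditions in~\cite{SP} include geometric assumptions on the level sets of the output map.

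This raises the question of which i-IOSS Lyapunov functions guarantee a full-order observer by themselves, with no further assumption on the system.
The present work answers it for the observer notion of~\cite{KM20}, see Section~\ref{sec:main}.
The state space is a connected manifold without boundary, the decrease is exponential, and the Lyapunov function is continuous, symmetric, and free of local minima off the diagonal.
No smoothness, convexity, or triangle inequality is assumed.
We prove that, up to rescaling, such a function guarantees an observer exactly if it is a Euclidean, hyperbolic, or spherical distance or a hyperconvex metric.
In every other case it is a Lyapunov function of some disturbance-free system with finitely many input values that has no robustly stable full-order observer.
These systems use an input-dependent output map, as permitted in~\cite{KM20}.

Section~\ref{sec:observer} reduces the question to an extension property and shows that this property turns the Lyapunov function into a geodesic metric.
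The link is the output injection form~\cite{SW,KM20}: an observer whose estimate explains the measurement must follow the model, and can thereby be forced to forget.
Section~\ref{sec:geometry} classifies the resulting metrics and is the main technical part.
It is classical that nonexpansive maps can be extended in Euclidean spaces~\cite{Kirszbraun}, in hyperbolic and spherical spaces~\cite{Valentine}, and in hyperconvex spaces~\cite{AP}.
Converse results go back to Gr\"unbaum and Sch\"onbeck for normed spaces~\cite{Grunbaum,Schonbeck}, and extensions to or from a fixed model plane characterize curvature bounds~\cite{LS,AKP}.
Here, neither a linear structure nor a comparison space is given.
We show that a proper geodesic space with the extension property is hyperconvex or has no branching geodesics.
On manifolds, the second case is then reduced to a theorem of Busemann~\cite{Busemann}.
To the best of our knowledge, this classification is new.
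Finally, Section~\ref{sec:special} addresses norms and Riemannian distances.

\section{SETUP}
\label{sec:setup}

Let $\X$ be a connected topological manifold without boundary and of dimension $n\geq1$.
Its metric $|\cdot,\cdot|$ is assumed to be \emph{proper}, i.e., closed balls are compact.
The main example is $\X=\R^n$.
As in~\cite{KM20}, we consider systems
\begin{align}
x(t+1)&=f(x(t),u(t),w(t)), \label{eq:sys}\\
y(t)&=h(x(t),u(t),v(t)), \label{eq:out}
\end{align}
where the input $u$, the disturbances $w$ and $v$, and the output $y$ take values in arbitrary metric spaces.
We collect these signals in $e=(u,w,v,y)$ and equip the product space $\E$ with the maximum metric.
A triple $(x,e,x^+)$ with $x^+=f(x,u,w)$ and $y=h(x,u,v)$ is called a \emph{transition}.
The classes $\K$, $\K_\infty$, and $\mathcal{KL}$ have their usual meaning.

\begin{defn}[Lyapunov Function]
\label{def:lyap}
A \emph{candidate} is a continuous symmetric function $V:\X\times\X\to[0,\infty)$ that has no local minimum, strict or not, at any pair $x\neq\chi$ and satisfies
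\begin{align}
\label{eq:bounds}
\alpha_1(|x,\chi|)\leq V(x,\chi)\leq\alpha_2(|x,\chi|)
\end{align}
for some $\alpha_1,\alpha_2\in\K_\infty$.
Any $\varphi\circ V$ with $\varphi\in\K_\infty$ is called a \emph{rescaling} of $V$.
A candidate is an \emph{i-IOSS Lyapunov function} of \eqref{eq:sys}-\eqref{eq:out} if there are $\lambda\in(0,1)$ and $\sigma\in\K$ such that
\begin{align}
\label{eq:decrease}
V(x^+,\chi^+)\leq\lambda V(x,\chi)+\sigma(|e,\bar e|)
\end{align}
for all transitions $(x,e,x^+)$ and $(\chi,\bar e,\chi^+)$.
\end{defn}

Inequality~\eqref{eq:decrease} is the condition of~\cite[Theorem~1]{KM20} with a linear decrease function and with the four gains merged into one.
It implies time-discounted i-IOSS.
With the same merging, \cite[Definition~3]{KM20} reads as follows.

\begin{defn}[RGAS Observer]
\label{def:observer}
A map $g:\X\times\E\to\X$ is a robustly globally asymptotically stable (RGAS) full-order observer if there are $\beta,\gamma\in\mathcal{KL}$ such that
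\begin{align}
\label{eq:rgas}
|x(t),\tilde x(t)|\leq\max\Big\{&\beta(|x(0),\tilde x(0)|,t),\\
&\max_{1\leq\tau\leq t}\gamma(|e(t-\tau),\tilde e(t-\tau)|,\tau)\Big\}\notag
\end{align}
for all $t$, all solutions of \eqref{eq:sys}-\eqref{eq:out}, and all solutions of $\tilde x(t+1)=g(\tilde x(t),\tilde e(t))$.
\end{defn}

No regularity of $g$ is required.
Choosing $\tilde x(0)=x(0)$, $\tilde e=e$, and $t=1$ in~\eqref{eq:rgas} gives the \emph{output injection form} of~\cite[Lemma~2]{KM20}, i.e.,
\begin{align}
\label{eq:injection}
g(x,e)=x^+\quad\text{for every transition }(x,e,x^+).
\end{align}

\section{CONSTRUCTIVE LYAPUNOV FUNCTIONS}
\label{sec:main}

The following definition describes the functions for which the verification of i-IOSS already settles the existence of an observer.

\begin{defn}[Constructive Candidate]
A candidate $V$ is \emph{constructive} if every system \eqref{eq:sys}-\eqref{eq:out} on $\X$ with i-IOSS Lyapunov function $V$ has an RGAS observer.
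\end{defn}

Closed balls $B(q_i,r_i)$ of a metric $d$ are called \emph{compatible} if $d(q_i,q_j)\leq r_i+r_j$ for all $i,j$.
The metric is \emph{hyperconvex} if every compatible family of balls has a common point~\cite{AP}.
The maximum norm on $\R^n$ is an example.
We call $d$ a \emph{model metric} if it is hyperconvex or if $(\X,d)$ is isometric to a Euclidean space, a real hyperbolic space, or a round sphere with its geodesic distance.
Any curvature and any radius are admitted.

\begin{thm}[Classification]
\label{thm:main}
For every candidate $V$ on $\X$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Some rescaling of $V$ is constructive.
\item[(b)] Some rescaling $d$ of $V$ is a model metric.
\end{enumerate}
If they hold, then $d^p$ is constructive for every $p>0$.
If they fail, then $V$ is an i-IOSS Lyapunov function of a system without RGAS observer that has continuous $f$ and $h$, finitely many input values, two real outputs, and no disturbances.
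\end{thm}

The proof passes through the following \emph{extension property} of $V$, which is invariant under rescaling.
\begin{itemize}
\item[(E)] If finitely many points $x_i,x_i^+\in\X$ satisfy $V(x_i^+,x_j^+)<V(x_i,x_j)$ for all $i\neq j$, then for every $z\in\X$ there is $z^+\in\X$ with $V(z^+,x_i^+)\leq V(z,x_i)$ for all $i$.
\end{itemize}

\begin{proof}
If (b) holds, Proposition~\ref{prop:sufficient} below shows that $d^p$ is constructive, which gives (a).
If $V$ has property (E), then (b) follows from Lemma~\ref{lem:metric} and Theorem~\ref{thm:geometry}.
Hence, if (b) fails, no rescaling of $V$ has property (E).
Proposition~\ref{prop:necessary} then provides the required system for each rescaling, and (a) fails.
\end{proof}

\begin{rem}
Theorem~\ref{thm:main} describes what a Lyapunov function guarantees.
An individual system may have an observer even though a given Lyapunov function of it is not constructive.
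The negative part also does not concern estimators with additional memory.
It does cover MHE with horizon one and the previous estimate as prior, whatever time-invariant cost function is used.
\end{rem}

\section{RGAS OBSERVER}
\label{sec:observer}

We begin with sufficiency, which combines known extension theorems with a selection argument for the disturbances.

\begin{prop}
\label{prop:sufficient}
If a candidate $d$ is a model metric, then $d^p$ is constructive for every $p>0$.
\end{prop}

\begin{proof}
We use twice that, for $a,b\geq0$ and $\lambda<\bar\lambda$,
\begin{align}
\label{eq:summax}
\lambda a+b\leq\max\{\bar\lambda a,\ \bar\lambda b/(\bar\lambda-\lambda)\}.
\end{align}
Thus, \eqref{eq:decrease} for $d^p$ implies \eqref{eq:decrease} for $d$ with other $\lambda$ and $\sigma$, and we may assume $p=1$.
Let $\lambda_1=(1+\lambda)/2$.

There is $\lambda_2\in[\lambda_1,1)$ such that every $\lambda_1$-Lipschitz map $x_i\mapsto x_i^+$ on a finite set has a $\lambda_2$-Lipschitz extension to any additional point $z$.
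For hyperconvex spaces, this holds by definition with $\lambda_2=\lambda_1$.
For Euclidean spaces, it is Kirszbraun's theorem~\cite{Kirszbraun}, and for hyperbolic spaces it is~\cite[Lemma~2]{Gueritaud}.
On a sphere, let $x_i'$ be the point at the fraction $\lambda_1$ of a shortest path from $z$ to $x_i$.
Nonnegative curvature gives $d(x_i',x_j')\geq\lambda_1d(x_i,x_j)$, so $x_i'\mapsto x_i^+$ is $1$-Lipschitz.
By~\cite{Valentine}, $1$-Lipschitz maps from a subset of a sphere into that sphere have $1$-Lipschitz extensions, which again gives $\lambda_2=\lambda_1$.

Fix $(z,\tilde e)\in\X\times\E$, index all transitions as $(x_i,e_i,x_i^+)$, and let $s_i=\sigma(2|e_i,\tilde e|)$.
Then
\begin{align*}
d(x_i^+,x_j^+)\leq\lambda d(x_i,x_j)+s_i+s_j .
\end{align*}
With $M=1/(\lambda_1-\lambda)$, we claim that some $z^+$ satisfies
\begin{align}
\label{eq:onestep}
d(z^+,x_i^+)\leq\lambda_2d(z,x_i)+(4M+2)s_i\quad\text{for all }i.
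\end{align}
Since balls are compact, it suffices to treat finitely many indices, with each $s_i$ increased by an arbitrarily small positive number.
Go through the indices in order of increasing $s_j$, and keep $j$ if $d(x_i,x_j)\geq M(s_i+s_j)$ for all $i$ kept before.
On the kept indices, $x_i\mapsto x_i^+$ is $\lambda_1$-Lipschitz.
Let $z^+$ be the value of a $\lambda_2$-Lipschitz extension at $z$.
For a discarded index $j$, there is a kept index $i$ with $s_i\leq s_j$ and $d(x_i,x_j)<2Ms_j$.
Consequently,
\begin{align*}
d(z^+,x_j^+)&\leq\lambda_2d(z,x_i)+\lambda d(x_i,x_j)+2s_j\\
&\leq\lambda_2d(z,x_j)+(4M+2)s_j ,
\end{align*}
which proves the claim.

Define $g(z,\tilde e):=z^+$.
Applying \eqref{eq:summax} to \eqref{eq:onestep}, iterating, and using \eqref{eq:bounds} gives \eqref{eq:rgas}.
\end{proof}

\begin{rem}
\label{rem:lossless}
In two important cases, the observer is Lipschitz and nothing is lost.
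Suppose that $\X=\R^n$, $\E\subset\R^m$, $P\succ0$, $Q\succeq0$, and that all transitions satisfy
\begin{align}
\label{eq:quadratic}
\|x^+-\chi^+\|_P^2\leq\lambda\|x-\chi\|_P^2+\|e-\bar e\|_Q^2 .
\end{align}
Then $(\sqrt\lambda P^{1/2}x,Q^{1/2}e)\mapsto P^{1/2}x^+$ is well defined and $1$-Lipschitz.
Its Kirszbraun extension yields a map $g$ with \eqref{eq:injection} that satisfies \eqref{eq:quadratic} for \emph{all} arguments.
This observer inherits the certified rate and gains exactly, whereas the MHE guarantee in~\cite{Schiller} needs a horizon $N$ with $4\lambda^N<1$.
The same argument applies to a hyperconvex metric with a linear gain $\sigma$, by the extension theorem in~\cite{AP}.
These are existence statements, not algorithms.
Kirszbraun's theorem has previously been used to extend the output map of a nonlinear Luenberger observer~\cite{MPI}.
\end{rem}

For necessity, we let two input values alternate.
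The first one forces the observer to enlarge its error, and the second one resets it by means of~\eqref{eq:injection}.

\begin{prop}
\label{prop:necessary}
If a candidate $V$ violates (E), then it is an i-IOSS Lyapunov function of a system as in the last statement of Theorem~\ref{thm:main}.
\end{prop}

\begin{proof}
Let (E) fail for $z$ and $x_i,x_i^+$, $i=1,\dots,k$.
The points $x_i$ are distinct.
They also differ from $z$, since otherwise $z^+=x_i^+$ would do.
Hence, $r_i:=V(z,x_i)>0$.
By properness, the function $\max_iV(\cdot,x_i^+)/r_i$ attains its minimum, which exceeds one.
Thus, there is $\lambda<1$ such that
\begin{align}
&V(x_i^+,x_j^+)\leq\lambda V(x_i,x_j)\quad\text{for all }i,j, \label{eq:c1}\\
&\text{every }z^+\text{ has an }i\text{ with }\lambda V(z^+,x_i^+)\geq r_i. \label{eq:c2}
\end{align}
We take the input set $\{0,\dots,k\}$ with the discrete metric.

For $u=0$, choose continuous $\theta_j:\X\to[0,1]$ with disjoint compact supports such that $\theta_j=1$ exactly at $x_j$.
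Choose paths $\gamma_j:[0,1]\to\X$ from $x_1^+$ to $x_j^+$.
On the support of $\theta_j$, let
\begin{align*}
f(x,0)=\gamma_j(\theta_j),\qquad h(x,0)=(\theta_j,\ j\theta_j(1-\theta_j)),
\end{align*}
and let $f(x,0)=x_1^+$ and $h(x,0)=0$ elsewhere.
For $u=i\geq1$, let $\vartheta_i=\max\{0,1-\lambda V(x,x_i^+)/r_i\}$, choose a path $\pi_i:[0,1]\to\X$ from $z$ to $x_i$, and let
\begin{align*}
f(x,i)=\pi_i(\vartheta_i),\qquad h(x,i)=\vartheta_i(1-\vartheta_i)\,(1,\vartheta_i).
\end{align*}

Consider two states with the same input and output but different successors.
If $u=0$, they are two of the points $x_j$, and \eqref{eq:c1} applies.
If $u=i$, one of them is $x_i^+$, the other has $\vartheta_i=0$, and the successors $x_i$ and $z$ satisfy $V(z,x_i)=r_i$.
In all cases, $V(x^+,\chi^+)\leq\lambda V(x,\chi)$ holds whenever $e=\bar e$.

Let $\omega(s)$ be the supremum of $V(x^+,\chi^+)-\lambda V(x,\chi)$ over all pairs of transitions with $|e,\bar e|\leq s$.
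It is bounded because $f$ has compact range.
For $s<1$, the inputs agree.
Since $f(\cdot,u)$ is constant outside a compact set, the expression can then be positive only on a fixed compact set of pairs $(x,\chi)$.
By continuity, $\omega(s)\to0$ as $s\to0$.
Hence, $\omega\leq\sigma$ for some $\sigma\in\K$, which proves \eqref{eq:decrease}.

Suppose that $g$ is an RGAS observer.
Let $z^+$ be its successor of $z$ for $u=0$ and $y=(1,0)$, and choose $i$ according to \eqref{eq:c2}.
Apply the input $0,i,0,i,\dots$ with $x(0)=x_i$, $\tilde x(0)=z$, and $\tilde e=e$.
The state alternates between $x_i$ and $x_i^+$, and the output alternates between $(1,0)$ and $(0,0)$.
Since $\vartheta_i(z^+)=0$, we have $h(z^+,i)=(0,0)$ and $f(z^+,i)=z$.
By \eqref{eq:injection}, the observer therefore alternates between $z$ and $z^+$.
Its error does not converge, which contradicts \eqref{eq:rgas}.
\end{proof}

Already for two points, (E) imposes a rigid structure on $V$.
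Recall that a metric is \emph{geodesic} if any two points are joined by a \emph{segment}, i.e., by a unit-speed path whose length is their distance.

\begin{lem}
\label{lem:metric}
If a candidate $V$ has property (E), then some rescaling of $V$ is a proper geodesic metric.
\end{lem}

\begin{proof}
For $r>0$, regard $R_r=\{V\leq r\}$ as a relation on $\X$, and write composition of relations as a product.
Let $r\oplus s$ be the supremum of $V$ on $R_rR_s$, which is finite by \eqref{eq:bounds}.
By (E), $R_rR_s$ contains all pairs with $V<r\oplus s$.
It is closed by properness, and $V$ has no local minima off the diagonal.
Hence,
\begin{align*}
R_rR_s=R_{r\oplus s}=R_sR_r ,
\end{align*}
where the second equality follows from symmetry.
Moreover, the powers of any $R_\delta$ exhaust $\X\times\X$, because $\X$ is connected.

Let $r=V(p,q)>0$ and $r'=\min_z\max\{V(p,z),V(z,q)\}$.
Then $r'$ is a value of $V$ with $0<r'\leq r\leq r'\oplus r'$.
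Suppose that $r<r'\oplus r'$, so that there are $x_1,x_2,z$ with $V(x_i,z)\leq r'$ and $V(x_1,x_2)>r$.
For every $\delta>0$, the pair $(x_i,z)$ lies in $R_\delta R_{s}R_\delta=R_\delta R_\delta R_{s}$ for some $s<r'$.
Thus, arbitrarily small changes of $x_1$ and $x_2$ achieve $V(x_i,z)<r'$.
This gives $s<r'$ with $r<s\oplus s$, contrary to the minimality of $r'$.
Hence, $r'\oplus r'=r$.

Starting from a value $r_0\in(0,\sup V)$, we obtain nonincreasing values $r_k$ with $r_{k+1}\oplus r_{k+1}=r_k$.
They tend to zero, since otherwise $R_{r_0}$ would contain all powers of some $R_\delta$.
For dyadic $t=m2^{-k}>0$, let $G_t=(R_{r_k})^m$.
These sets are well defined, they are sublevel sets of $V$, and $G_tG_s=G_{t+s}$.
Therefore,
\begin{align*}
d(p,q):=\inf\{t:(p,q)\in G_t\}
\end{align*}
is a proper metric that induces the topology of $\X$.
It has approximate midpoints and is thus geodesic.

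By construction, $d=\psi\circ V$ with $\psi$ nondecreasing.
If $V(p,q)<V(p',q')$, this inequality persists when $p'$ is moved slightly along a segment towards $q'$, so $d(p,q)<d(p',q')$.
Hence, $\psi$ is an increasing bijection between the ranges of $V$ and $d$.
These are intervals that are both compact or both unbounded, so $\psi$ extends to a $\K_\infty$-function.
\end{proof}

\section{GEOMETRY OF THE EXTENSION PROPERTY}
\label{sec:geometry}

In this section, $(\X,d)$ is any proper geodesic space such that $d$ has property (E).
It is assumed to be a manifold only where this is stated, and the letters $v,w,y$ no longer denote signals.
We write
\begin{align*}
I(p,q)=\{m:\ d(p,m)+d(m,q)=d(p,q)\}.
\end{align*}

\begin{defn}[Triples]
A triple $(p;a,b)$ has the \emph{legs} $d(p,a)$, $d(p,b)$ and the \emph{base} $d(a,b)$.
It has a \emph{tail} if $I(p,a)\cap I(p,b)\neq\{p\}$, and a \emph{stem} if $p\in I(o,a)\cap I(o,b)$ for some $o\neq p$.
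A \emph{fork} is a triple with positive legs, a stem, and no tail.
A \emph{median} is a point of $I(p,a)\cap I(p,b)\cap I(a,b)$.
A \emph{$k$-pod} of size $\eps>0$ consists of $k$ segments of length $\eps$ from one point whose endpoints have mutual distances $2\eps$.
\end{defn}

To \emph{remove the tail} of $(p;a,b)$ means to replace $p$ by a point of $I(p,a)\cap I(p,b)$ that is farthest from $p$.
The new triple has no tail.
In particular, if there is no fork, then segments do not branch, i.e.,
\begin{align}
\label{eq:nobranch}
&o\neq p\in I(o,a)\cap I(o,b),\quad d(p,a)=d(p,b)\\
&\Longrightarrow\quad a=b.\notag
\end{align}

\begin{thm}[Converse of Kirszbraun's Theorem]
\label{thm:geometry}
A proper geodesic space with property (E) is hyperconvex or contains no fork.
If it is a topological manifold without boundary, then its metric is a model metric.
\end{thm}

The theorem follows from Propositions~\ref{prop:fork}, \ref{prop:tripod}, and~\ref{prop:spaceform}, which need some preparation.

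Call a map \emph{strict} if it strictly decreases the distance of any two distinct points.
Call a finite set \emph{shrinkable} if its inclusion in $\X$ is a limit of strict maps.
By (E) and properness, a $1$-Lipschitz map on a finite set with shrinkable image has a $1$-Lipschitz extension to any additional point.
We use the following criterion for distinct points $p,a,b$.
\begin{itemize}
\item[(S)] If two segments from $p$ to $a$ and $b$ do not join to a locally shortest path at $p$, then $\{p,a,b\}$ is shrinkable.
\end{itemize}
Indeed, their points at a small distance $s$ from $p$ are less than $2s$ apart.
A midpoint of these two points is strictly closer to $a$ and to $b$ than $p$ is.
Replace $p$ by this midpoint, and then move $a$ very slightly towards $b$.

\begin{lem}[Comparison]
\label{lem:comparison}
Let $(p;a,b)$ and $(p';a',b')$ have the same positive legs, and let $d(a',b')<d(a,b)$.
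If the first triple has a tail or a stem, then the second has a tail.
\end{lem}

\begin{proof}
Suppose that $m\neq p$ lies in $I(p,a)\cap I(p,b)$.
Move $a'$ and $b'$ towards $p'$ by $\eta>0$, so that the map between the triples becomes strict.
Apply (E) with $z=m$ and let $\eta\to0$.
This gives a point whose distances to $p',a',b'$ are at most those of $m$ to $p,a,b$.
Equality must hold, so the second triple has a tail.

If $(p;a,b)$ has a stem, choose $o$ at a small distance $s$ from $p$, and move $a$ and $b$ towards $p$ by $s$.
The resulting triple with apex $o$ has the same legs, a tail, and a base larger than $d(a',b')$.
The first case applies to it.
\end{proof}

The next lemma replaces the convex hull.
Minimal nonexpansive retractions were used by Isbell~\cite{Isbell} and Bruck~\cite{Bruck}, and we adapt this idea to (E).

\begin{lem}[Hull]
\label{lem:hull}
For every nonempty finite shrinkable set $A$, there is a $1$-Lipschitz retraction of $\X$ onto a set $T\supset A$ such that, for $x,x'\in T$,
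\begin{align}
\label{eq:pareto}
d(x',a)\leq d(x,a)\ \text{ for all }a\in A\quad\Longrightarrow\quad x'=x.
\end{align}
\end{lem}

\begin{proof}
A strict map on a finite set extends to a strict map on any additional point $z$.
To see this, apply (E) after moving the points of its domain slightly towards $z$.
Call a map $\X\to\X$ \emph{regular} if its restriction to each finite set is a limit of strict maps.
By Tychonoff's theorem, every $1$-Lipschitz map on a finite set with shrinkable image has a regular extension.
Hence, the set $\mathcal S$ of regular maps that fix every point of $A$ is nonempty.
It is compact under pointwise convergence and closed under composition.

For a dense sequence $(p_m,q_m)$ in $\X\times\X$, let $\rho\in\mathcal S$ minimize
\begin{align*}
\sum_m2^{-m}\,\frac{d(\rho(p_m),\rho(q_m))}{1+d(p_m,q_m)} .
\end{align*}
Comparing $\rho$ with $\phi\circ\rho$ shows that every $\phi\in\mathcal S$ is isometric on $\rho(\X)$.
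Let $T=\rho(\rho(\X))$.
Each finite subset of $T$ is the image of a finite set under an isometry that is a limit of strict maps, so it is shrinkable.

Suppose that $x\neq x'$ violate \eqref{eq:pareto}.
Then $x\notin A$.
The map that fixes $A\cup\{x'\}$ and sends $x$ to $x'$ is $1$-Lipschitz and has a shrinkable image.
It extends to some $\phi\in\mathcal S$, which is not isometric on $T$.
This contradiction proves \eqref{eq:pareto}.
Taking $x'=\rho(\rho(x))$ in \eqref{eq:pareto} shows that $\rho\circ\rho$ fixes $T$, so it is the required retraction.
\end{proof}

For $p,q\in T$, the retraction maps $I(p,q)$ into $I_T(p,q):=I(p,q)\cap T$ and preserves the distances to $p$ and $q$ there.
Thus, $T$ is geodesic, and a triple in $T$ that has a tail has one within $T$.
By \eqref{eq:pareto}, every point of $T$ is within $\diam A$ of $A$, so $\diam T\leq3\diam A$.
If $A$ has three points, \eqref{eq:pareto} also shows that a point of $T$ is determined by its distances to any two of them.
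In particular, any two points of $A$ are joined by a unique segment in $T$, which we call a \emph{side}.

\begin{prop}
\label{prop:fork}
If $\X$ contains a fork, it contains a $3$-pod.
\end{prop}

\begin{proof}
Suppose that there is a fork with apex $z$ but no $3$-pod.
Let $\tau_1,\tau_2:[0,R]\to\X$ be initial pieces of segments along its legs, and let $\Delta(s,t)=d(\tau_1(s),\tau_2(t))$.
For $s,t>0$, the triple $(z;\tau_1(s),\tau_2(t))$ is again a fork.
Since it has no tail and there is no $3$-pod,
\begin{align*}
|s-t|<\Delta(s,t)<s+t\qquad(s,t>0).
\end{align*}
For a triple with legs $s,t\in(0,R]$ and base $\delta$, Lemma~\ref{lem:comparison} gives
\begin{align}
&\delta<\Delta(s,t)\ \Longrightarrow\ \text{tail}\ \Longrightarrow\ \delta\leq\Delta(s,t), \label{eq:tail}\\
&\text{fork}\ \Longrightarrow\ \delta=\Delta(s,t). \label{eq:fork}
\end{align}

\emph{Step 1: choice of a hull.}
Let $\eps=R/18$.
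As in Ekeland's principle~\cite{Ekeland}, let $(r_a,r_b)$ minimize $\Delta$ on the compact set of all $(s,t)\in[0,R]^2$ with
\begin{align*}
\Delta(s,t)+|s-\eps|+|t-\eps|\leq\Delta(\eps,\eps).
\end{align*}
Since $\Delta(\eps,\eps)<2\eps$ and $\Delta(s,0)=\Delta(0,s)=s$, we have $0<r_a,r_b<3\eps$.
By minimality, all other $(s,t)\in[0,R]^2$ satisfy
\begin{align}
\label{eq:ekeland}
\Delta(s,t)>\Delta(r_a,r_b)-|s-r_a|-|t-r_b|.
\end{align}
Let $a=\tau_1(r_a)$ and $b=\tau_2(r_b)$.
By (S), Lemma~\ref{lem:hull} applies to $\{z,a,b\}$ and gives a hull $T$ with $\diam T\leq R$.
Let $\sigma_a,\sigma_b$ be its sides from $z$, and let $[a,b]$ be its third side.

For an interior point $x$ of $[a,b]$, we have $x\neq z$ and $|d(z,x)-r_a|\leq d(a,x)$.
Thus, \eqref{eq:ekeland} gives
\begin{align*}
d(x,b)=\Delta(r_a,r_b)-d(a,x)<\Delta(d(z,x),r_b).
\end{align*}
Hence, $(z;x,b)$ has a tail, and so does $(z;a,x)$ by symmetry.

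We also need the following fact.
\begin{itemize}
\item[(L)] If $I_T(p,q)$ is a single segment, each of its points other than $q$ lies in $I(p,q')$ for all $q'\in T$ close enough to $q$.
\end{itemize}
Indeed, removing the tail of $(p;q,q')$ leaves legs $s,t$ with $\Delta(s,t)\leq d(q,q')$.
As $\Delta$ is continuous and vanishes only at the origin, these legs tend to zero as $q'\to q$.
Retracting the new apex to $T$ proves (L).

\emph{Step 2: a unique segment inside the hull.}
Let $x$ be an interior point of $[a,b]$, and let $p=\sigma_b(v)$ be the last point of $\sigma_b$ in $I(z,x)$.
By Step~1, $v>0$.
Since $(z;a,b)$ has no tail, $v\to0$ and $r:=d(p,x)\to r_a$ as $x\to a$.
We fix $x$ so close to $a$ that the statements in this step and the next hold.

By the choice of $p$, the triple $(p;x,b)$ is a fork.
So is $(p;q,\sigma_b(t))$ for every $q\in I_T(p,x)$ with $l=d(p,q)>0$ and every $t\in(v,r_b]$.
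By \eqref{eq:fork},
\begin{align}
\label{eq:mu}
d(q,z)=v+l,\qquad d(q,\sigma_b(t))=\Delta(l,t-v).
\end{align}
Thus, $l$ determines the distances of $q$ to $z$ and $b$, and hence $q$ itself.
Consequently, $I_T(p,x)$ is a single segment $\mu$ starting at $p$.

\emph{Step 3: a point on one side of $\mu$.}
Let $c=\sigma_a(r_a/2)$ and $l=d(p,c)$, so that $0<l<r$.
As $x\to a$, the base of $(p;c,x)$ tends to $r_a/2<\Delta(r_a/2,r_a)$.
Hence, $(p;c,x)$ has a tail.
Moreover, (L) gives $c\in I(a,p)$.
The point $q=\mu(l)$ therefore satisfies
\begin{align*}
d(c,z)&\leq v+l=d(q,z),\\
d(c,a)&=d(p,a)-l\leq d(q,a).
\end{align*}
We have $c\neq q$, since otherwise $p\in I(z,a)$.
Now, \eqref{eq:pareto} and \eqref{eq:mu} give
\begin{align}
\label{eq:wide}
d(c,b)>d(q,b)=\Delta(l,r_b-v).
\end{align}

\emph{Step 4: points on the other side of $\mu$.}
Let $x'$ be an interior point of $[a,b]$ near $b$.
By Step~1, some segment in $T$ from $z$ to $x'$ has an initial piece in $I(z,a)$.
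Let $w$ be its point at distance $t=\min\{r_b,d(z,x')\}$ from $z$.
Then $w\to b$ as $x'\to b$, and $w\neq\sigma_b(t)$ because $(z;a,b)$ has no tail.
The point $\sigma_b(t)$ has the same distance to $z$ as $w$ and is at least as close to $b$.
Hence, \eqref{eq:pareto} gives $d(a,w)<d(a,\sigma_b(t))$.

For $w$ near $b$, (L) yields $p\in I(z,w)$ and $x\in I(a,w)$.
Therefore, $d(p,w)=t-v$ and
\begin{align*}
d(x,w)&=d(a,w)-d(a,x)\\
&<d(x,\sigma_b(t))=\Delta(r,t-v).
\end{align*}
Thus, $(p;x,w)$ has a tail.
Within $T$, the tails of $(p;c,x)$ and $(p;x,w)$ both lie on the single segment $\mu$.
Consequently, $(p;c,w)$ has a tail, and \eqref{eq:tail} gives $d(c,w)\leq\Delta(l,t-v)$.
Letting $w\to b$ contradicts \eqref{eq:wide}.
\end{proof}

\begin{prop}
\label{prop:tripod}
If $\X$ contains a $3$-pod, it is hyperconvex.
\end{prop}

\begin{proof}
If $\X$ contains a $k$-pod of size $2\eps$, then any $k$ compatible balls with radii $r_i\leq\eps$ have a common point.
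This follows by applying (E) to the center of the pod and to its points at distances $r_i+\eta$ from the center, and letting $\eta\to0$.
Fix such an $\eps$ for $k=3$.

Let $H$ be the supremum of all $H'$ such that, for some $\delta>0$, every triple with legs at most $H'$ and base at most $\delta$ has a median.
Then $H\geq\eps$.

\emph{Step 1: medians below the height $H$.}
We claim the following.
\begin{itemize}
\item[(M)] If $p$ and $q$ are joined by a path of length $\ell\leq d(x,p)+d(x,q)$ in the open ball of radius $H$ around $x$, then $I(x,p)\cap I(x,q)$ contains a point at distance $(d(x,p)+d(x,q)-\ell)/2$ from $x$.
\end{itemize}
If the path is a segment, this point is a median.

Consider all $1$-Lipschitz paths $\gamma:[0,\ell]\to\X$ from $p$ to $q$ in the smallest closed ball around $x$ that contains the given path.
Choose one that minimizes the integral of $F=d(x,\gamma(\cdot))$.
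On any interval $[t,t']$, we have
\begin{align}
\label{eq:profile}
F(s)\geq\max\{F(t)-(s-t),\ F(t')-(t'-s),\ 0\}.
\end{align}
If the interval is short, $(x;\gamma(t),\gamma(t'))$ has a median.
The bound is then attained by the path that runs from $\gamma(t)$ through the median towards $x$, waits if it reaches $x$, and returns through the median to $\gamma(t')$.
By minimality, \eqref{eq:profile} is an equality on all short intervals.
Thus, $F$ is convex and piecewise linear with slopes $\pm1$ where it is positive, so equality also holds on $[0,\ell]$.
The point of $\gamma$ at which the two linear terms agree proves (M).

\emph{Step 2: every triple has a median.}
By (M), it suffices to show $H=\infty$.
Suppose that $H<\infty$ and let $\eta>0$ be small.
All constants in $O(\eta)$ below are absolute.
There are triples without a median whose legs are at most $H+\eta$ and whose base is arbitrarily small.
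Removing the tail preserves these properties.
By the definition of $H$, we obtain a triple $(a;b,c)$ without a tail, with base at most $\eta$ and legs in $[H-2\eta,H+\eta]$.

Let $\sigma_b,\sigma_c$ be segments from $a$ to $b$ and $c$.
For $s+t\leq H-2\eta$, (M) gives a median of $(\sigma_b(s);a,\sigma_c(t))$, and this median can only be $a$.
Thus, $d(\sigma_b(s),\sigma_c(t))=s+t$.
Together with a segment from $b$ to $c$, the two segments form a unit-speed loop $C$ of length $L=2H+O(\eta)$ with $C(0)=a$.
Opposite points of $C$ have distance $H+O(\eta)$.
Hence, all distances between points of $C$ equal the arc distances up to $O(\eta)$.
Moreover,
\begin{itemize}
\item[(P)] no triple with legs at most $H-2\eta$ and perimeter greater than $L$ has a tail.
\end{itemize}
This follows from Lemma~\ref{lem:comparison}, since $(a;\sigma_b(s),\sigma_c(t))$ has no tail and has a base of at most $L-s-t$.

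A $3$-pod of size $\eps$ cannot lie within distance $\eps/4$ of $C$.
Otherwise, two of its endpoints would be near points of $C$ on the same side of the point near its center, and their distance would be at most $3\eps/2+O(\eta)$.
By connectedness, some $x\in\X$ has distance exactly $\eps/4$ from $C$.
Let $F(\theta)=d(x,C(\theta))$.

If $F\leq H-2\eta$ on $[\theta,\theta+L/2]$, then
\begin{align}
\label{eq:opposite}
F(\theta)+F(\theta+L/2)\leq H+O(\eta).
\end{align}
Indeed, if the sum exceeds $L/2$, then (M) gives a tail at $x$, and (P) implies \eqref{eq:opposite}.
Since $F\geq\eps/4$, both terms in \eqref{eq:opposite} are at most $H-\eps/4+O(\eta)<H-2\eta$.
The hypothesis of \eqref{eq:opposite} holds for the half loop centered at a point nearest to $x$, where $F\leq3H/4+O(\eta)$.
By continuity, it persists as this half loop slides around $C$.

For $\theta=0$, we conclude that $d(x,a)+d(x,b)\leq d(a,b)+O(\eta)$, and likewise for $c$.
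By (M), the triples $(x;a,b)$ and $(x;a,c)$ have medians $m_b$ and $m_c$, and these lie within $O(\eta)$ of $x$.
Since $\eps/4\leq d(a,x)\leq H-\eps/4+O(\eta)$, another application of (M) gives a tail of $(a;m_b,m_c)$.
This is also a tail of $(a;b,c)$, a contradiction.

\emph{Step 3: segments are unique, or there is a $4$-pod.}
Suppose that distinct points $m,m'\in I(p,q)$ have the same distance to $p$.
Replace $p$ and $q$ by medians of $(p;m,m')$ and $(q;m,m')$.
In suitable units, the quadrangle $p,m,q,m'$ then has sides $2$ and diagonals $4$.
Let $a$ and $b$ be midpoints of $p,m$ and of $p,m'$.
Let $a'$ be a median of $(a;m',q)$.
It is a midpoint of $m',q$ with $d(a,a')=2$.
The points $a,b,a'$ have mutual distances $2$, so they have a median $o$ at distance $1$ from each.

Since $d(b,m)=d(b,q)=3$, we get $d(o,m)=d(o,q)=2$.
A median $b'$ of $(o;m,q)$ thus has distance $1$ from $o$, $m$, and $q$.
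The chains $p,a,m,b',q$ and $m,b',q,a',m'$ lie on segments, so $d(b',a)=d(b',a')=2$.
Also, $d(b',b)\geq d(b,m)-1=2$.
Hence, $a,b,a',b'$ are the endpoints of a $4$-pod with center $o$.

\emph{Step 4: common tails.}
Fix $x$, let $|y|=d(x,y)$, and write $y\preceq y'$ if $y\in I(x,y')$.
This is a partial order.
By a lower bound we mean a lower bound other than $x$.
We claim that if any two of the points $a_1,\dots,a_k\neq x$ have a common lower bound, then all of them have one.
This is clear if segments are unique.
Otherwise, by Step~3, any four compatible balls with sufficiently small radii have a common point.
The reduction to four balls is in the spirit of~\cite{MP}.

If $y,y'\preceq a$, then a median $m$ of $(a;y,y')$ satisfies $y,y'\preceq m\preceq a$ and $|m|\leq|y|+|y'|$.
Choose the pairwise lower bounds close to $x$ and apply this repeatedly.
In this way, each $a_i$ can be replaced by a point below it that is close to $x$ and still lies above its pairwise lower bounds.
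We may thus assume that all $|a_i|$ are small.

For $k=3$ and small $s>0$, the balls $B(x,s)$ and $B(a_i,|a_i|-s)$ are compatible, and a common point is a common lower bound.
For $k>3$, induction gives $y\preceq a_1,\dots,a_{k-1}$ and $y'\preceq a_1,a_2,a_k$ with $|y|=|y'|=s$ arbitrarily small.
The balls $B(y,s)$, $B(y',s)$, and $B(a_i,|a_i|-2s)$, $i=1,2$, are compatible.
A common point $m$ satisfies $y,y'\preceq m\preceq a_1,a_2$.
Applying the induction hypothesis to $m,a_3,\dots,a_k$ proves the claim.

\emph{Step 5: hyperconvexity.}
Given finitely many compatible balls $B(a_i,r_i)$, let $x$ minimize $\max_i(d(x,a_i)-r_i)$, and suppose that the minimum is positive.
Any two indices that attain the maximum satisfy $d(x,a_i)+d(x,a_j)>d(a_i,a_j)$.
Hence, a median of $(x;a_i,a_j)$ is a common lower bound of $a_i$ and $a_j$.
By Step~4, all these points have a common lower bound.
Moving $x$ slightly towards it decreases the maximum, a contradiction.
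Infinite families follow by compactness.
\end{proof}

For the last step, we use Busemann's bisector theorem~\cite[(47.4)]{Busemann}.
A \emph{G-space} is a proper geodesic space with \eqref{eq:nobranch} in which each point has a neighborhood such that, for any distinct $x,y$ in it, $y\in I(x,z)$ for some $z\neq y$.
The theorem states that a G-space is Euclidean, hyperbolic, or spherical if every bisector $\{x:d(x,a)=d(x,a')\}$, $a\neq a'$, contains a segment between any two of its points.

\begin{prop}
\label{prop:spaceform}
If $\X$ is a topological manifold without boundary and contains no fork, then it is Euclidean, hyperbolic, or spherical.
\end{prop}

\begin{proof}
For $n=1$, the space is a line or a circle.
Let $n\geq2$.
Call $y\neq x$ an \emph{antipode} of $x$ if $I(x,y)=\X$.
A point has at most one antipode, and their distance is at least $\diam\X/2$.

\emph{Step 1: only antipodes are joined by several segments.}
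Let $x$ and $y$ be joined by several segments, of length $\ell$.
By \eqref{eq:nobranch}, two such segments share no interior point, and their proper subsegments are unique.
Let $\sigma\neq\sigma'$ be any two of them.
Suppose that $z\notin I(x,y)$ is close to an interior point $\sigma'(t_0)$, and choose $t$ with $\ell-d(z,y)<t<d(x,z)$.
For small $\eta,\eta'>0$, the map
\begin{align*}
z&\mapsto\sigma'(t),\qquad\sigma'(\eta)\mapsto\sigma(\eta+\eta'),\\
\sigma'(\ell-\eta)&\mapsto\sigma(\ell-\eta-\eta')
\end{align*}
is strict.
Apply (E) with the additional point $\sigma'(t)$ and let $\eta'\to0$.
By uniqueness of subsegments, the images of this point converge to $\sigma(t)$.
Hence, $d(\sigma(t),\sigma'(t))\leq d(z,\sigma'(t))$.
If such points $z$ accumulated at $\sigma'(t_0)$, we would obtain $\sigma(t_0)=\sigma'(t_0)$.
Thus, $I(x,y)\setminus\{x,y\}$ is open.
It is also closed in the connected set $\X\setminus\{x,y\}$, so $I(x,y)=\X$.

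\emph{Step 2: segments can be prolonged.}
Let $y\neq x$ not be an antipode of $x$.
We show that $y\in I(x,z)$ for some $z\neq y$, following~\cite[Proposition~II.5.12]{BH}.
Choose an open neighborhood $N$ of $y$ that contains no antipode of $x$.
Segments from $x$ to points of $N$ are unique and hence depend continuously on their endpoints.
If there were no such $z$, contraction along these segments would deform the inclusion $(N,N\setminus\{y\})\to(\X,\X\setminus\{y\})$ to a constant map of pairs.
However, this inclusion induces an isomorphism of the nonzero local homology groups in degree $n$.
In particular, $\X$ is a G-space.

\emph{Step 3: bisectors contain segments.}
Let $x\neq y$ lie in the bisector $D$ of $a\neq a'$.
First assume that $y$ is not an antipode of $x$.
We claim that $\{a,x,y\}$ is shrinkable.
Otherwise, by (S), segments from $x$ to $y$ and from $y$ to $a$ form a locally shortest path.
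Let $\bar x$ be its last point up to which it is a segment.

If $\bar x=a$, then $y\in I(x,a)\cap I(x,a')$, and \eqref{eq:nobranch} gives $a=a'$.
If $\bar x\neq a$, then $\bar x$ is an antipode of $x$, since otherwise Step~2 and \eqref{eq:nobranch} would contradict its choice.
Then $\bar x\neq y$ and
\begin{align*}
d(\bar x,a)=d(x,\bar x)-d(x,a)=d(\bar x,a').
\end{align*}
Thus, $\bar x\in I(y,a)\cap I(y,a')$, and \eqref{eq:nobranch} again gives $a=a'$.
This proves the claim.

Consequently, the isometry $(a',x,y)\mapsto(a,x,y)$ has a $1$-Lipschitz extension to any point $z$ of the unique segment from $x$ to $y$.
This extension must fix $z$, so $d(a,z)\leq d(a',z)$.
By symmetry, $z\in D$.

Now let $y$ be the antipode of $x$.
Since $D$ separates $a$ from $a'$ while $\X\setminus\{x,y\}$ is connected, $D$ contains a third point $z$.
By the first case, the segments from $x$ to $z$ and from $z$ to $y$ lie in $D$.
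Together they form a segment, because $z\in I(x,y)$.
Busemann's theorem concludes the proof.
\end{proof}

\section{NORMS AND RIEMANNIAN DISTANCES}
\label{sec:special}

In applications, Lyapunov functions usually depend only on the state difference or are derived from a Riemannian metric.
For both classes, Theorem~\ref{thm:main} becomes explicit.

\begin{cor}
\label{cor:norms}
Let $V(x,\chi)=W(x-\chi)$ be a candidate on $\X=\R^n$.
It has a constructive rescaling if and only if some rescaling of $W$ equals $\|S\cdot\|_2$ or $\|S\cdot\|_\infty$ for an invertible matrix $S$.
\end{cor}

\begin{proof}
Both norms define model metrics.
Conversely, let $d$ be a model metric that is a rescaling of $V$, and let $B_r$ be its closed ball of radius $r$ around zero.
Since $d$ is geodesic and translation invariant, $B_r$ is the Minkowski sum of $k$ copies of $B_{r/k}$.
By the Shapley--Folkman lemma~\cite{Starr}, its Hausdorff distance to its convex hull is at most $n$ times the Euclidean diameter of $B_{r/k}$, which tends to zero.
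Thus, all balls are convex, $B_r=kB_{r/k}$, and $d$ comes from a norm.
A normed space of constant curvature is Euclidean.
A finite-dimensional hyperconvex normed space has a parallelotope as its unit ball~\cite{Nachbin}.
\end{proof}

\begin{rem}
As an example, consider the $1$-norm on $\R^3$.
Let $z=0$, and let $x_1,\dots,x_4$ be the points $(\pm\sqrt6,0,0)$ and $(0,\pm\sqrt6,0)$.
Let $x_1^+,\dots,x_4^+$ be the points of $\{-1,1\}^3$ whose coordinates have product one.
Their mutual distances are $4$, and their average distance from any point is at least $3$.
Hence, \eqref{eq:c1} and \eqref{eq:c2} hold with $\lambda=\sqrt{2/3}$.
Proposition~\ref{prop:necessary} gives an i-IOSS system with three states and five input values that has no RGAS full-order observer.
In contrast, every system with the Lyapunov function $\|x-\chi\|_2$ or $\|x-\chi\|_\infty$ has one, however close $\lambda$ is to one.
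\end{rem}

\begin{cor}
\label{cor:riemann}
Let a candidate $V$ be the distance of a complete smooth Riemannian metric on $\X$, and let $n\geq2$.
It has a constructive rescaling if and only if $\X$ is simply connected and the metric has constant sectional curvature.
\end{cor}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:sufficient}.
If a rescaling is constructive, then $V$ has property (E) by Proposition~\ref{prop:necessary}.
Riemannian geodesics do not branch, so Proposition~\ref{prop:spaceform} applies.
\end{proof}

On many state spaces, no choice of the Lyapunov function gives the guarantee.

\begin{cor}
If $\X$ is neither contractible nor homeomorphic to a sphere, then no candidate on $\X$ is constructive.
\end{cor}

\begin{proof}
Euclidean, hyperbolic, and hyperconvex spaces are contractible, see~\cite{Isbell,Lang} for the latter.
The statement thus follows from Theorem~\ref{thm:main}.
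\end{proof}

This applies, for instance, to the cylinder $S^1\times\R$, to tori of dimension at least two, and to $SO(3)$.
The obstruction differs from the familiar topological obstruction to continuous global observers, since it also excludes discontinuous ones and does not occur on spheres.

\section{CONCLUSIONS}
\label{sec:conclusions}

We have determined which i-IOSS Lyapunov functions with exponential decrease guarantee an RGAS full-order observer, among all continuous symmetric functions without local minima off the diagonal on a connected manifold without boundary.
Up to rescaling, they are the Euclidean, hyperbolic, and spherical distances and the hyperconvex metrics.
For quadratic functions with quadratic gains, the observer retains the certified rate and gains.
For every function outside this list, some system that it certifies has no such observer.
State spaces with boundary, nonsymmetric Lyapunov functions, and the restriction to input-independent output maps are not covered by the classification and remain open.

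\end{document}
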